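# On the multi-item discrete lot-sizing and scheduling problem without Wagner–Whitin costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Eijl and van Hoesel gave inequalities that solve the single-item discrete lot-sizing and scheduling problem under Wagner–Whitin costs. We show that, for any number of items on one machine and for arbitrary production and holding costs, every solution of the resulting relaxation can be rounded with no increase in these costs and with only a constant factor more startups. For equal startup costs and nonnegative production and holding costs, this gives a constant-factor approximation algorithm.

*Keywords:* Lot-sizing; Polyhedral combinatorics; Approximation algorithms

## 1. Introduction

Multi-item lot-sizing problems are commonly attacked with inequalities derived for a single item. Following the approach of Pochet and Wolsey [7], van Eijl and van Hoesel [8] showed that a quadratic number of inequalities, adapted from Constantino [3], solves the single-item discrete lot-sizing and scheduling problem (DLSP) under Wagner–Whitin costs. They expected these inequalities to be strong for several items as well.

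Their theorem does not guarantee this. Even if every item has Wagner–Whitin costs, pricing out the shared machine adds a period-dependent charge that can destroy the property. We therefore ask what the inequalities still achieve when there are many items and the production costs are arbitrary. The answer is that they lose only a constant factor in the number of startups. Every fractional production plan that satisfies them is exactly an average of feasible schedules, each with at most a constant times the fractional number of startups.

For one item, van Hoesel and Kolen [9] gave an extended formulation that is exact for all costs. For several items, the closest guarantees we know concern reordering buffer management. After reversing time, this is the case with equal startup costs, no other costs, and one unit of total demand in each period of a final part of the horizon. That case is already NP-hard [2]. Avigdor-Elgrabli and Rabani [1] obtained a constant-factor approximation for it from a different relaxation, and Im and Moseley [4] improved the constant. Our result allows arbitrary 0/1 demands and arbitrary item- and period-dependent production costs, and it extends to upper bounds on the stock. Our constant is large, however, and does not improve theirs in their special case.

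Section 2 gives the model and the results. The proofs are in Section 3.

## 2. The multi-item DLSP with arbitrary production costs

There are $n$ items, $T$ periods and one machine, which makes at most one unit per period. Item $i$ has demand $d^i_t\in\{0,1\}$ in period $t$, and its total demand is positive. The variables $x^i_t$ and $y^i_t$ indicate production and startup. As in [8], $x_{s,t}$ stands for $x_s+\dots+x_t$, and similarly for other vectors. With startup costs $f^i_t$, production costs $p^i_t$ and holding costs $h^i_t$, the problem is

$$\min\ \sum_{i,t}\big(f^i_ty^i_t+p^i_tx^i_t+h^i_t(x^i_{1,t}-d^i_{1,t})\big)\tag{1}$$

subject to

$$x^i_{1,t}\ge d^i_{1,t}\quad(t<T),\qquad x^i_{1,T}=d^i_{1,T},\tag{2}$$

$$x^i_t\le x^i_{t-1}+y^i_t\qquad(x^i_0=0),\tag{3}$$

$$\textstyle\sum_i x^i_t\le1,\tag{4}$$

$$x^i_t,y^i_t\in\{0,1\}.\tag{5}$$

The production and holding terms together form the *variable cost*. Up to a constant it equals $cx$, where $c^i_t=p^i_t+h^i_{t,T}$. The Wagner–Whitin property would require $c^i_t\ge c^i_{t+1}$, and we do not assume it. A *schedule* is a 0/1 vector $x$ satisfying (2) and (4). A *batch* is a maximal run of periods in which one item is produced, and each batch takes one startup.

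Drop the item index and let $s_k$ be the $k$th demand period. By [8, Lemma 1], every solution of (2)–(5) satisfies

$$x_{1,t}+\sum_{l=1}^{j}\big(x_{t+l}+y_{t+l+1,\,s_{d_{1,t}+l}}\big)\ge d_{1,t}+j\qquad(0\le t<T,\ 0\le j\le d_{t+1,T}).\tag{6}$$

The case $t=0$, not listed in [8], follows by prefixing an empty period. Let RMDLSP be the linear relaxation of (1)–(5), with (6) added for every item.

**Theorem 1.** *There is an absolute constant $C$ with the following properties. Let $(x,y)$ be feasible for RMDLSP, and put $Y=\sum_{i,t}y^i_t$.*

*(a) For every vector $c$ there is a schedule $\bar x$ with $c\bar x\le cx$ and at most $CY$ startups. For rational data it can be found in polynomial time.*

*(b) The vector $x$ is a convex combination of schedules, each with at most $CY$ startups.*

**Corollary 2.** *(a) Suppose that all startup costs lie in $[f,\kappa f]$ for some $f>0$, and that production and holding costs are nonnegative. Then a schedule costing at most $C\kappa$ times the value of RMDLSP can be found in polynomial time.*

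*(b) Suppose that some schedule has at most $K$ startups. For arbitrary production and holding costs, one can find in polynomial time a schedule with at most $CK$ startups whose variable cost does not exceed that of any schedule with at most $K$ startups.*

The schedules in Theorem 1(b) agree with $x$ wherever $x$ is integral. Hence the bound $C\kappa$ on the integrality gap survives the fixing of production variables, whether by branching or by machine downtime.

Two examples show the limits of the theorem. Both have two items, an even $T$, and $x\equiv\frac12$.

First, the inequalities (6) cannot be left out. Give both items a demand in every even period. Without (6) we may take $y^1_1=y^2_1=\frac12$ and all other $y^i_t=0$, so $Y=1$. Every schedule, however, makes each item once in each pair $\{2k-1,2k\}$, and so has at least $T/2$ startups.

Second, the startups cannot be bounded item by item. Keep item 1, and give item 2 a demand in each of the last $T/2$ periods. For item 1, average production in the odd periods and production in the even periods. For item 2, average production in the two halves of the horizon. This solution satisfies (6), with $y^1_{1,T}=T/2$ and $y^2_{1,T}=1$. It has no stock of item 1 at the end of even periods, and any schedule with that property starts item 2 at least $T/4$ times. Now take $f^1_t=1$, $f^2_t=\kappa$, a prohibitive $h^1_t$ for even $t$, and no other costs. The gap is at least $(\kappa T/4)/(T/2+\kappa)$, which tends to $\kappa/2$. So the dependence on $\kappa$ in Corollary 2(a) has the right order.

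Finally, suppose that the stock of each item has an upper bound in each period, and that the instance is feasible. Let $U^i(t)$ be the largest value of $x^i_{1,t}$ over the 0/1 vectors that satisfy (2) and these bounds. Given (2), the bounds say that the *complement* $\tilde x^i_t=1-x^i_t$ satisfies (2) for the 0/1 demands
$$\tilde d^i_t=1-U^i(t)+U^i(t-1).$$
For each $i$ with $\tilde d^i\neq0$, introduce variables $\tilde y^i_t\in[0,1]$. Add to RMDLSP the constraints (2), (3) and (6) for $(\tilde x^i,\tilde y^i,\tilde d^i)$, and the constraint $\tilde y^i_{1,T}\le y^i_{1,T}+1$. The result is a relaxation, since the complement has at most one more batch than the item.

**Theorem 3.** *With this enlarged relaxation, Theorem 1 and Corollary 2 hold for the problem with upper bounds on the stock.*

## 3. Proof of the theorems

Fix $(x,y)$ and $c$. All constants hidden in $O(\cdot)$ are absolute, and $\theta=1/24$ throughout.

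The proof of Theorem 1 has four steps. We first compare each item with a single-item schedule that has few batches, and analyse the periods in which $x$ runs ahead of it (Lemmas 4 and 5). Next we cut the horizon into $O(Y)$ cells and write $x$ in each cell as an average of simple patterns (Lemma 6). We then show that $O(Y)$ linear constraints on the weights of the patterns protect all demands, so that a basic solution uses only $O(Y)$ patterns (Lemma 7). The last step turns this solution into a schedule (Lemma 8).

Cutting the horizon at equal amounts of fractional cost is also done in [1]. Counting the nonzeros of a basic solution goes back in lot-sizing to Manne [5], and the last step uses a wrap-around in the manner of McNaughton [6].

**From now on the order of the periods is reversed.** A demand becomes an arrival, and a unit cannot be produced before it has arrived. Time $t$ is the end of period $t$, and $(s,t]$ denotes the periods $s+1,\dots,t$. All times are integers. For one item, put
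$$A(t)=d_{1,t},\qquad X(t)=x_{1,t},\qquad g(t)=t-A(t),\qquad D=A(T),$$
and let $a_k$ be the $k$th arrival period. Both $A$ and $g$ increase in steps of 0 or 1.

Constraints (2) now read $X\le A$ and $X(T)=D$. Constraints (3) read $y_t\ge x_t-x_{t+1}$, with $x_{T+1}=0$, so the total variation of $x$ is at most $2y_{1,T}$. Substituting $m=A(t)-j$, we can write (6) as

$$X(m+g(t))\le m+\sum_{k=m+1}^{A(t)}y_{a_k,\,k+g(t)-1}\qquad(1\le t\le T,\ 0\le m\le A(t)).\tag{7}$$

For $t=T$ and $m=D-1$, together with $x_T\le y_T$, this gives $y_{a_D,T}\ge1$. In particular $n\le Y$. Define
$$\varphi_p(t)=A(p)-(p-t)^+=\min\{A(p),\,t-g(p)\}.$$

**Lemma 4.** *For every time $t$ and every integer $m\ge0$,*
$$X(t)\le m+\sum_p y_p\,(\varphi_p(t)-m)^+.$$

**Proof.** This is clear if $m\ge A(t)$. If $t-g(T)\le m<A(t)$, choose $t'>t$ with $g(t')=t-m$ and apply (7) to $t'$ and $m$. The left-hand side is $X(t)$. The variable $y_p$ occurs in the $k$th term only if $m+(p-t)^+<k\le A(p)$, hence at most $(\varphi_p(t)-m)^+$ times.

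Finally, let $m<t-g(T)$. Every $p\ge a_D$ has $\varphi_p(t)\ge t-g(T)\ge m+1$, and $y_{a_D,T}\ge1$. So the right-hand side for $m$ is at least that for $m+1$, and the claim follows by downward induction. □

For a set $E\subseteq\{1,\dots,T\}$ containing $T$, let
$$R_E(t)=\max\big\{0,\ \max_{p\in E}\varphi_p(t)\big\}.$$
If $p'<p''$ are consecutive in $E\cup\{0\}$, then $R_E(t)=\max\{A(p'),\,t-g(p'')\}$ on $[p',p'']$. Thus $R_E$ is constant until time $b=A(p')+g(p'')$ and then rises with slope 1 until $p''$. It is the cumulative production of a feasible single-item schedule with at most $|E|$ batches, namely a zero-inventory solution in the sense of [8]. Enlarging $E$ can only increase $R_E$.

For each item, choose $E\ni T$ with $|E|\le3y_{1,T}/\theta+1$ such that all consecutive $p'<p''$ in $E\cup\{0\}$ satisfy

$$\sum_{p'<p<p''}\big(y_p+|x_{p+1}-x_p|\big)\le\theta.\tag{8}$$

Such a set is obtained by selecting the periods in which the running sum of these terms reaches a new multiple of $\theta$. We call $[p',p'']$ a *segment*. There are $O(Y)$ segments in all.

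Consider one segment. Put $\ell=X-R_E$ and $\psi_p=(\varphi_p-R_E)^+$, so that $R_E+\psi_p=R_{E\cup\{p\}}$. On the segment, $\psi_p$ vanishes unless $p'<p<p''$. Hence Lemma 4 with $m=R_E(t)$ gives

$$\ell(t)\le\sum_{p'<p<p''}y_p\,\psi_p(t)\qquad(p'\le t\le p'').\tag{9}$$

With $G(p)=A(p)-A(p')$ and $H(p)=g(p'')-g(p)$, we have

$$\psi_p(t)=\begin{cases}\big(G(p)-(p-t)^+\big)^+&\text{for }p'\le t\le b,\\[2pt]\big(H(p)-(t-p)^+\big)^+&\text{for }b\le t\le p''.\end{cases}\tag{10}$$

The function $\ell$ is nondecreasing on $[p',b]$, nonincreasing on $[b,p'']$, and nonpositive at $p'$ and $p''$.

We shall replace $x$ by a vector $x'$ with entries in $[0,1]$. Write $X'$ for its cumulative production and $\ell'=X'-R_E$. Then $\ell'$ has the same monotonicity as $\ell$. To *pin* a time $t$ for an item means to require $X'(t)=X(t)$. We pin $T$ for every item, and $b$ in every segment.

If $\ell(b)\le0$, this already gives $\ell'\le0$ on the segment. Otherwise $\ell$ is positive exactly on an interval $[\alpha,\omega]$ containing $b$, and we also pin $\alpha-1,\alpha,\omega,\omega+1$. Then $\ell'\le0$ on the rest of the segment. What remains are the two *sides* $[\alpha,b]$ and $[b,\omega]$.

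Put $\xi_t=x_t$ for the periods of the first side and $\xi_t=1-x_t$ for those of the second. On either side, $\ell$ grows by $\xi_t$ when period $t$ is traversed in the direction of $b$. By (10) the two sides are mirror images, with $H$ taking the place of $G$. We therefore give the arguments for $[\alpha,b]$. The end of a subinterval of a side that is nearer to $b$ is called *inner*, and the other end *outer*.

On $[\alpha,b]$, each $\psi_p$ is nondecreasing, has steps of at most 1, and satisfies $\psi_p(t)\le G(t)$. So (8) and (9) give

$$0<\ell(t)\le\theta\,G(t).\tag{11}$$

Call the side *heavy* if $\xi_t\ge2\theta$ in all its periods. In that case $\ell(b)\ge2\theta(b-\alpha)$, and
$$\theta G(\alpha)\ge\sum_p y_p\psi_p(\alpha)\ge\ell(b)-\theta(b-\alpha)\ge\tfrac12\ell(b),$$
where the sum is over $p'<p<p''$. Since $b$ is pinned, it follows that

$$\ell'(t)\le\ell(b)\le G(\alpha)=\psi_\alpha(t)\qquad(\alpha\le t\le b).\tag{12}$$

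Thus a heavy side is protected by adding its outer end to $E$. The other sides are called *light*. By (8), a light side has $\xi_t\le3\theta$ in all its periods.

**Lemma 5.** *The periods of a light side can be partitioned into intervals, called zones, with the following properties.*

*(i) If $p$ is the inner end of a zone $Z$ and $t$ is a time in the side, then at most $\psi_p(t)$ periods of $Z$ lie between $t$ and the outer end of the side.*

*(ii) The sum of $\min\{\xi_s,\xi_{s+1}\}$ over the boundaries $s$ between consecutive zones is at most $3\theta$.*

**Proof.** Put $t_0=\alpha$. As long as $t_{k-1}<b$, let $t_k$ be the largest $s\le b$ with $s-t_{k-1}\le G(s)$. By (11) we have $G\ge1$ on the side, so $t_k>t_{k-1}$. Let $t_K=b$. The zones are $Z_k=(t_{k-1},t_k]$ for $1\le k\le K$. Property (i) follows from $|Z_k|\le G(t_k)$ and (10).

For $k<K$, maximality gives $|Z_k|=G(t_k)$, so these lengths are nondecreasing. Put $\delta_{p,1}=\psi_p(t_1)$ and $\delta_{p,k}=\psi_p(t_k)-\psi_p(t_{k-1})$ for $k>1$. By (9),
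$$\sum_{k\le j}\sum_{t\in Z_k}\xi_t\le\ell(t_j)\le\sum_p y_p\sum_{k\le j}\delta_{p,k}\qquad(j<K),$$
with $p$ again ranging over $p'<p<p''$. Summation by parts with the nonincreasing factors $1/|Z_k|$ yields

$$\sum_{k<K}\frac1{|Z_k|}\sum_{t\in Z_k}\xi_t\le\sum_p y_p\sum_{k<K}\frac{\delta_{p,k}}{|Z_k|}.\tag{13}$$

Each quotient on the right is at most 1, because $\delta_{p,k}\le G(t_k)$.

For each $p$, at most two of the quotients are nonzero. Indeed, let $k<K$ be the first index with $\psi_p(t_k)>0$. If $p\le t_k$, then $\psi_p$ is constant on $[t_k,b]$. Otherwise $p-t_k<G(p)$. Since $s-G(s)$ is nondecreasing, we get $t_{k+1}\ge\min\{p,b\}$, and so $\psi_p$ is constant on $[t_{k+1},b]$.

Hence (13) is at most $2\theta$. Finally, $\xi_{t_k}$ is at most the mean of $\xi$ on $Z_k$ plus the variation of $\xi$ within $Z_k$. By (8) these variations add up to at most $\theta$, which proves (ii). □

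We now bring the items together. Regard idleness as an item 0, with $x^0_t=1-\sum_{i\ge1}x^i_t$. A light side of item $i$ is called *low* if $\xi=x^i$ and *high* if $\xi=1-x^i$. In what follows we allow a period to lie in two light sides of the same item. This occurs only in the proof of Theorem 3.

For $1\le s<T$, let $\mu_s$ be the sum of $\sum_{i=0}^n|x^i_{s+1}-x^i_s|$ and the terms $\min\{\xi_s,\xi_{s+1}\}$ of all light sides that have a zone boundary at $s$. By Lemma 5(ii), $\sum_s\mu_s=O(Y)$. We can therefore cut the horizon into $N=O(Y)$ intervals, called *cells*, such that:

- every light side is a union of cells;
- the values $\mu_s$ at the interior times of each cell add up to at most $\theta$.

A *pattern* gives all periods of a cell to one item, the *host*, except possibly for one interval, which goes to a *guest*. Consider a light side containing the cell, and compute $\xi$ from the pattern instead of from $x$. The pattern is *active* for that side if $\xi_t=1$ in some period.

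**Lemma 6.** *In each cell, $x$ is a convex combination of patterns, each active only for sides of its host or its guest. Moreover, the following holds for every light side containing the cell.*

*(i) In each active pattern, the periods with $\xi_t=1$ lie in a single zone.*

*(ii) The active patterns have total weight at most $1/4$.*

**Proof.** Let $I$ be the cell. Since $1-3\theta>\frac12$, at most one item has a high side containing $I$. If there is such an item, call it $i_0$. It has no low side containing $I$.

For every item $i\ne i_0$, including item 0, write $x^i_t=\int_0^1\mathbf 1[x^i_t>\lambda]\,d\lambda$ on $I$ and split each level set into maximal intervals. Cut these intervals at the zone boundaries of the low sides of $i$ and of the high sides of $i_0$. This expresses $x^i$ as a nonnegative combination of indicator vectors of intervals. We call these intervals *pieces*, and we call a piece *full* if it equals $I$.

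A piece that is not full has an end at an interior time $s$ of $I$. The pieces with an end at $s$ have total weight at most $2\mu_s$. To see this, note that the ends present before cutting have weight at most $\sum_i|x^i_{s+1}-x^i_s|$. A zone boundary cuts intervals of total weight at most $\min\{\xi_s,\xi_{s+1}\}$, and each cut creates two ends. For a high side, this bound uses $\xi=\sum_{i\neq i_0}x^i$. So the pieces that are not full have total weight $W\le2\theta$.

*Case 1: $i_0$ exists.* The full pieces weigh at most $3\theta$, so all pieces together weigh at most $5\theta$. For each piece, take the pattern with host $i_0$ and that piece as guest, and give it the weight of the piece. Give the remaining weight to the pattern with host $i_0$ and no guest. The average is $x$. Property (i) holds because of the cuts, and (ii) holds because $5\theta\le\frac14$.

*Case 2: $i_0$ does not exist.* Let $m_i$ be the weight of the full pieces of item $i$. Put $m=\sum_im_i\ge1-2\theta$ and $\pi_i=m_i/m$. For each $i$ with $m_i>0$ and each piece of weight $w$ that is not full, give weight $\pi_iw$ to the pattern with host $i$ and that piece as guest. Give weight $\pi_i(1-W)$ to the pattern with host $i$ and no guest.

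In every period, the pieces that are not full and contain that period weigh $1-m$. So item $i$ receives $\pi_im=m_i$ as host, and the average is again $x$.

Suppose that $i$ has a low side containing $I$. If $m_i>0$, then $I$ lies in one zone of that side. The pieces of $i$ always lie in one zone. This proves (i). The active weight is at most $2\theta+3\theta/(1-2\theta)\le6\theta=\frac14$, which proves (ii). □

**Lemma 7.** *There are a vector $x'\ge0$ satisfying (4), and sets $E'^{\,i}\ni T$ of total size $O(Y)$, such that:*

- *$cx'\le cx$;*
- *$X'^{\,i}\le R_{E'^{\,i}}$ and $X'^{\,i}(T)=D^i$ for every item $i$;*
- *the vector $(x'^{\,i}_t)_i$ changes at only $O(Y)$ times $t$.*

**Proof.** Divide the cells of each light side into *groups* of consecutive cells, closing a group as soon as its active weight reaches $\frac14$. By Lemma 6(ii), each group has active weight at most $\frac12$. A pattern is active for at most four sides, so the active weights of all groups add up to at most $4N$. Hence there are $O(Y)$ groups. Pin the outer end of every group for the item concerned.

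Consider new weights $w\ge0$ for the patterns of Lemma 6, and let $x'$ be the resulting combination. Minimize $cx'$ subject to the following constraints:

- the weights in each cell add up to 1;
- all pins are respected;
- in each group, the active patterns have total weight at most $\frac12$.

The original weights are feasible and give $x'=x$. Apart from nonnegativity there are $O(Y)$ constraints. So an optimal vertex has $cx'\le cx$ and only $O(Y)$ positive weights. The corresponding $x'$ changes only at the ends of cells and at the ends of $O(Y)$ guest intervals.

For each item, obtain $E'$ from $E$ by adding:

- the outer ends of its heavy sides;
- the outer ends of its groups;
- for every pattern $P$ with $w_P>0$ that is active for one of its light sides, the inner end $p(P)$ of the zone given by Lemma 6(i).

These sets have total size $O(Y)$.

It remains to prove $X'\le R_{E'}$. Outside the sides this follows from the pins, and on heavy sides it follows from (12). So let $t$ lie in a group of a light side, and let $s$ be the outer end of that group. By the pin at $s$, (11) and (10),
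$$\ell'(s)=\ell(s)\le\theta\,\psi_s(t).$$
By Lemmas 5(i) and 6(i), an active pattern $P$ of the group has $\xi=1$ in at most $\psi_{p(P)}(t)$ periods between $s$ and $t$. Summing over the active patterns of the group gives
$$\ell'(t)\le\theta\,\psi_s(t)+\sum_Pw_P\,\psi_{p(P)}(t)\le\max_{p\in E'}\psi_p(t),$$
since the coefficients add up to at most $\theta+\frac12<1$. Adding $R_E(t)$ yields $X'(t)\le R_{E'}(t)$. □

**Lemma 8.** *Let $x'\ge0$ satisfy (4) and change at no more than $k$ times. Suppose that $L^i\le X'^{\,i}\le R^i$ for all $i$, where $L^i$ and $R^i$ are the cumulative sums of 0/1 sequences with total $D^i$, and these sequences have at most $k$ batches altogether. Then there is a 0/1 vector $\bar x$ satisfying (4), with $L^i\le\bar X^i\le R^i$ for all $i$, with $c\bar x\le cx'$, and with $O(k)$ batches.*

**Proof.** Divide the units into at most $k$ *lots*. Each lot consists of consecutive units of one item $i$ that are produced without interruption both under $R^i$ and under $L^i$. The *window* of a lot extends from its first period under $R^i$ to its last period under $L^i$.

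If $x'$ produces the units of each item in order, then it produces every lot inside its window, because $L^i\le X'^{\,i}\le R^i$. Conversely, suppose that a 0/1 vector produces every lot inside its window. By any time, it has made at most as much of each lot as $R^i$ has, and at least as much as $L^i$ has. So its cumulative production lies between $L^i$ and $R^i$.

Cut the horizon at the ends of all windows and at all changes of $x'$. This gives $O(k)$ intervals. Consider the transportation problem that sends each lot to the intervals inside its window and fills the remaining capacity with idleness. A unit of item $i$ sent to an interval costs the mean of $c^i_t$ over that interval. Since $x'$ is constant on each interval, it gives a feasible solution of cost $cx'$. An optimal vertex is integral and has $O(k)$ positive entries.

In each interval, place the assigned amounts one after another and consider all cyclic shifts of this arrangement. Their mean cost equals the transportation cost of the interval. Choose the cheapest shift. It splits at most one amount per interval, so the resulting vector has $O(k)$ batches. □

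**Proof of Theorem 1.** Apply Lemma 8 to the vector of Lemma 7, with $R^i=R_{E'^{\,i}}$ and $L^i(t)=(t-T+D^i)^+$. The inequality $X'^{\,i}\ge L^i$ holds because $X'^{\,i}(T)=D^i$. Since $R^i\le A^i$, the result is a schedule. It has $c\bar x\le cx$ and $O(Y)$ startups.

There are polynomially many pieces and patterns. Apart from elementary operations, the construction only finds optimal vertices of two linear programs of polynomial size. This proves (a).

If (b) failed, some $c$ would satisfy $cx<c\bar x$ for all schedules $\bar x$ with at most $CY$ startups. This contradicts (a). □

**Proof of Corollary 2.** For (a), round an optimal solution of RMDLSP. The variable cost is nonnegative and does not increase. The startup cost becomes at most $\kappa fCY$, whereas it was at least $fY$. For (b), minimize $cx$ over RMDLSP with the extra constraint $Y\le K$, and round the solution. □

**Proof of Theorem 3.** Construct segments, pins, sides and zones for the complements $(\tilde x^i,\tilde y^i)$ as well as for the items. Since $\tilde y^i_{1,T}\le2y^i_{1,T}$, there are still $O(Y)$ segments. A pin for a complement is a pin for its item. A light side of a complement has $\xi=1-x^i$ or $\xi=x^i$, so it is a high or a low side of item $i$. Each period lies in at most two light sides of an item, as was allowed above.

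Lemma 6 and the proof of Lemma 7 therefore apply unchanged. Besides the conclusions of Lemma 7, they give
$$t-X'^{\,i}(t)\le\tilde R^i(t),$$
where the $\tilde R^i$ describe feasible single-item schedules for the complements, with $O(Y)$ batches in total.

Apply Lemma 8 with $L^i(t)=t-\tilde R^i(t)$. This function has at most one batch more than $\tilde R^i$. For items with $\tilde d^i=0$, keep the earlier choice of $L^i$. The resulting schedule also meets the demands of the complements, and hence respects the stock bounds. The remaining assertions follow as before. □
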